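# Finite satisfiability for guarded logic with unguarded modulo counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the guarded fragment by quantifiers stating that the number of witnesses of a formula is $r$ modulo $m$. These quantifiers need no guard, they may involve any number of variables, and different moduli may be nested. For relational vocabularies with equality, we show that finite satisfiability of this logic is decidable. In particular, Trakhtenbrot's theorem fails for the logic whose only quantifiers are the modulo counting ones. We also show that spectra are effectively definable in Presburger arithmetic. Among ultimately periodic counting quantifiers, the periodic ones are exactly those that can be added without guards while keeping finite satisfiability decidable. The proof replaces a model by locally tree-like ones, and shows that after enough repetitions all the relevant counts return to their original residues.

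## 1. Introduction

Finite satisfiability of first-order logic is undecidable [21]. Two standard ways of regaining decidability are to allow only two variables and to require that quantifiers be guarded [1]. The first copes well with counting. Benedikt, Kostylev and Tan [6] proved that two-variable logic remains decidable with all quantifiers $\exists^S y\,\psi$, meaning that the number of $y$ satisfying $\psi$ lies in the ultimately periodic set $S$. They also proved that the spectra of this logic are definable in Presburger arithmetic.

An ultimately periodic quantifier combines a threshold with a congruence. For thresholds the restriction to two variables is essential, since even the guarded fragment becomes undecidable with counting quantifiers [12]. This leaves the question of how far congruences can be taken. Can they be added to the guarded fragment in arbitrary arity? Do they need any restriction at all?

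We show that over finite structures they need none. Let $\mathrm{MOD}$ be the logic built from relational atoms and equalities by Boolean connectives and the quantifiers $\exists^{r\bmod m}y$. Let $\mathrm{GF}_{\mathrm{mod}}$ allow, in addition, guarded existential and universal quantifiers. For example, $\mathrm{GF}_{\mathrm{mod}}$ can say that every edge of a graph lies in an odd number of triangles, and that the number of ordered pairs of vertices with an even number of common neighbours is divisible by $3$.

Our main result is that **finite satisfiability of $\mathrm{GF}_{\mathrm{mod}}$ is decidable** (Theorem 3.3). To our knowledge this is new already for $\mathrm{MOD}$, and also for the fragment in which the modulo quantifiers are guarded. For the latter fragment we prove 2-EXPTIME-completeness. For the full logic we obtain an algorithm but no elementary bound.

The result is sharp in two directions. Finite satisfiability becomes undecidable if the guarded fragment is given an unguarded quantifier $\exists^S$ with $S$ ultimately periodic but not periodic. It is also undecidable if two ordinary unguarded quantifiers may be placed in front of a $\mathrm{MOD}$ formula. Thus our theorem complements [6] and does not subsume it.

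The main difficulty is the nesting of different primes. With one prime modulus, a $\mathrm{MOD}$ formula is a polynomial of bounded degree in the facts of the structure, so it depends only on counts of small substructures [17]. With the moduli $2$ and $3$ this fails. Formulas then describe constant-depth circuits of counting gates, for which even the conjectured hardness of the AND function [4] is open. We therefore do not look for a small model inside a given one.

Instead, we replace a model by a *resolution*, a locally tree-like structure that imitates its counts. The imitation is imperfect, and a resolution need not be a model. However, the error in each count is a combination of simpler counts, in a well-founded sense. It follows that the residues are periodic under repeated resolution, so some iterate is a model again. On locally tree-like structures the unguarded quantifiers can be eliminated. What remains is a problem about prescribed degrees in hypergraphs, a modular counterpart of the biregular graph problems of [6], and we solve it by linear algebra.

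**Organization.** Section 2 gives background. Section 3 states two graph theorems and two lemmas about counting, and derives decidability from them. The lemmas are proved in Sections 4 and 5. Section 6 constructs the covers needed for the graph theorems, which are proved in Sections 7 and 8. Section 9 treats complexity and undecidability, and Section 10 treats spectra. Related work and conclusions are in Sections 11 and 12.

## 2. Preliminaries

Let $[j]=\{1,\dots,j\}$. Vocabularies are finite and relational, and arity $0$ is allowed. Structures are finite and non-empty.

**Periodic sets.** A set $S\subseteq\mathbb N$ is *periodic* if, for some $p\ge1$, we have $n\in S\Leftrightarrow n+p\in S$ for all $n$. It is *ultimately periodic* if this holds for all large $n$.

**The logics.** The formula $\exists^{r\bmod m}y\,\psi$ holds when the number of elements $y$ satisfying $\psi$ is congruent to $r$ modulo $m$. A *guarded quantification* has the form $\exists\bar y\,(\gamma\wedge\psi)$ or $\forall\bar y\,(\gamma\to\psi)$, where $\gamma$ is an atom, possibly an equality, containing $\bar y$ and all free variables of $\psi$. In $\mathrm{GF}_{\mathrm{mod}}$ both kinds of quantification may be nested freely. Every sentence can be effectively converted, preserving the sizes of its models, into the form

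$$\varphi=\bigwedge_i\forall\bar x_i\,\big(\gamma_i(\bar x_i)\to\psi_i(\bar x_i)\big),\qquad \gamma_i\text{ a guard},\quad\psi_i\in\mathrm{MOD}.\tag{2.1}$$

The conversion is in the appendix.

**Graphs.** Graphs are finite and simple. The empty set counts as a clique, and a tuple is called a clique if its entries form one. A *homomorphism* sends adjacent vertices to adjacent *or equal* vertices. For a partition $P$ of the vertices of $F$, the quotient graph is $F/P$, with loops discarded.

A graph is a *clique sum* if it is the union of two proper induced subgraphs that intersect in a clique. Otherwise it is *prime*. A graph is *$N$-chordal* if it has no induced cycle of length between $4$ and $N$. A chordal graph that is not complete has two non-adjacent vertices whose neighbourhoods are cliques [10]. It also has a separator that is the intersection of two maximal cliques.

Fix $k\ge2$. Having treewidth less than $k$ is preserved by taking minors and clique sums. Let $\mathcal K$ be the class of graphs of treewidth less than $k$ in which no two non-adjacent vertices are joined by $k$ internally disjoint paths. A graph is *$N$-thin* if all its induced subgraphs with at most $N$ vertices lie in $\mathcal K$. We always take $N>k$ here, so cliques of thin graphs have at most $k$ vertices.

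**Lemma 2.1.** *Let $F$ have treewidth less than $k$.*

1. *If $x,y$ are joined by $k$ internally disjoint paths, then $F+xy$ has treewidth less than $k$.*
2. *If $P$ is the orbit partition of a group of automorphisms of $F$, then $F/P$ has treewidth less than $k$.*

*Moreover, $\mathcal K$ is closed under induced subgraphs and clique sums. In particular, $N$-chordal graphs with cliques of size at most $k$ are $N$-thin.*

*Proof.* Consider a tree decomposition with bags of size at most $k$. Two vertices that share no bag are separated by at most $k-1$ others. So $x,y$ share a bag, which gives (1).

For (2), recall that a graph has treewidth less than $k$ exactly when $k$ cops can catch a visible robber on it [20]. A path in $F/P$ lifts to $F$ from any representative of its first vertex. So the cops can follow a lifted robber in $F$ and play the projection of their winning strategy.

Closure under induced subgraphs is clear. A clique sum of $F_1,F_2\in\mathcal K$ has a decomposition whose bags have size at most $k$ and each lie in $F_1$ or in $F_2$. Non-adjacent vertices joined by $k$ disjoint paths would therefore lie in the same $F_i$. The paths could be shortened through the common clique so as to stay in $F_i$, a contradiction. ∎

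## 3. From graph constructions to decidability of $\mathrm{GF}_{\mathrm{mod}}$

### 3.1. Two graph theorems

A *template* $T$ consists of finite sets $T_0,\dots,T_k$ of *labels*, with $|T_0|=1$ and $T_1\neq\emptyset$. Each $\tau\in T_j$ has a *face* $\tau|S\in T_{|S|}$ for every $S\subseteq[j]$. We require that $\tau|[j]=\tau$ and that taking faces composes, with positions renumbered in increasing order.

A *labelling* of a simplicial complex gives each simplex $C$ a linear order and a label $\tau\in T_{|C|}$. The subset at positions $S$ must have the induced order and the label $\tau|S$.

An *extension* of a label $\sigma$ is a pair $(\tau,S)$ with $\tau|S=\sigma$. Let $\mathrm{Ext}(\sigma)$ be the set of these. The *trivial* extension of $\sigma\in T_j$ is $(\sigma,[j])$. Given $M\ge2$, the *profile* of a simplex $C$ with label $\sigma$ is the following vector in $\mathbb Z_M^{\mathrm{Ext}(\sigma)}$: its entry at $(\tau,S)$ counts the simplices with label $\tau$ that have $C$ at positions $S$. A vector is *normalized* if its entry at the trivial extension is $1$.

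Composing with $(\tau,S)$ maps $\mathrm{Ext}(\tau)$ to $\mathrm{Ext}(\sigma)$. Thus a vector $n$ indexed by $\mathrm{Ext}(\sigma)$ has a *restriction* $n|_{\tau,S}$ indexed by $\mathrm{Ext}(\tau)$. Double counting gives

$$\mathrm{profile}(C)|_{\tau,S}=\sum_{C'}\mathrm{profile}(C'),\tag{3.1}$$

where $C'$ ranges over the simplices with label $\tau$ that have $C$ at positions $S$. Our first theorem says that double counting is the only obstacle to prescribing linear conditions on profiles.

**Theorem 3.1.** *Suppose that each label $\sigma$ of a template has a subgroup $L_\sigma\le\mathbb Z_M^{\mathrm{Ext}(\sigma)}$ containing a normalized vector, and that $L_\sigma|_{\tau,S}\subseteq L_\tau$ for every extension $(\tau,S)$ of $\sigma$. Then for every $N$ one can compute a non-empty $N$-chordal graph with cliques of size at most $k$, and a labelling of its cliques, such that every clique with label $\sigma$ has its profile in $L_\sigma$.*

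The second theorem supplies resolutions. For a map $g$ and a partition $P$ of its domain, let $[g:P]$ be $1$ if $g$ is constant on each class of $P$, and $0$ otherwise.

**Theorem 3.2.** *There are integers $a(F,P)$, for graphs $F$ and partitions $P$ of $V(F)$, depending only on $k$, with the following properties.*

1. *If $F/P$ has treewidth at least $k$, then $a(F,P)=0$.*
2. *If $F$ has treewidth less than $k$ and $P$ is discrete, then $a(F,P)=1$.*
3. *For every non-empty finite set $A$, every $M\ge2$ and every $N>k$, there is an $N$-thin graph $Y$ with a proper colouring $\pi:V(Y)\to A$ such that the following holds. Let $F$ have at most $N$ vertices, let $g:V(F)\to A$, and let $h_0$ be a homomorphism from a clique of $F$ to $Y$ with $\pi h_0\subseteq g$. Then the number of homomorphisms $h:F\to Y$ with $h\supseteq h_0$ and $\pi h=g$ is congruent modulo $M$ to*
$$\lambda_F(g):=\sum_P a(F,P)\,[g:P].$$
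*Moreover, $Y$ is a spanning subgraph of an $N$-chordal graph with cliques of size at most $k$.*

Taking $F$ complete and $g$ injective shows that every set of at most $k$ elements of $A$ is the image of a clique.

### 3.2. Terms, tests and resolutions

Fix a vocabulary $\mathcal V$ with arities at most $k$, and a new binary symbol $E$. A *graph structure* is a $\mathcal V$-structure together with a graph on its domain in which every tuple of every relation is a clique. The symbol $E$ denotes "adjacent or equal".

We define terms and tests by simultaneous induction. Both have at most $k$ free variables.

- A *term* is an expression $c(\bar x)=\sum_{\bar z}\Theta$, where $\bar z$ ranges over the domain and $\Theta$ is a finite product of *factors*. A factor is an atom, with value $0$ or $1$, or a test applied to variables from $\bar x\bar z$.
- A *test* is an expression $\theta(\bar x)=f(c_1(\bar x),\dots,c_s(\bar x))$, where the $c_i$ are terms, $s\geq 1$, and $f:\mathbb Z_m^s\to\{0,1\}$ for some $m$.

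The *Gaifman graph* of a term joins two variables if they occur in one factor or are both free. We need three kinds of terms.

- A term is *narrow* if it does not mention $E$, its Gaifman graph has treewidth less than $k$, and its tests are narrow.
- A *clique term* has the form $\hom(F,\Theta)=\sum_{\bar z}\Theta\prod_{uv\in F}E(u,v)$, where $F$ is a graph on $\bar x\bar z$ and each factor of $\Theta$ is applied to a clique of $F$.
- A term is *local* if it is a clique term with $F$ complete and its tests are local.

A test is narrow, or local, if all its terms are. By induction, a $\mathrm{MOD}$ formula with at most $k$ variables, the bound ones renamed apart, is equivalent to a narrow test.

An *$(M,N)$-resolution* of a $\mathcal V$-structure $A$ is a graph $Y$ as in Theorem 3.2(3), made into a graph structure by

$$R^Y=\{\bar y:\bar y\text{ is a clique and }\pi\bar y\in R^A\}.$$

A *tower* of height $n$ is a sequence $Y_n\to\dots\to Y_0$ in which each $Y_{i+1}$ is a resolution of the $\mathcal V$-reduct of $Y_i$. A *thread* is a sequence of tuples $\bar y_i$ from $Y_i$ such that each $\bar y_{i+1}$ is a clique projecting to $\bar y_i$. Every tuple of length at most $k$ in $Y_0$ belongs to a thread.

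A statement holds for *sufficiently fine* resolutions if there are $M_0,N_0$, independent of the structure being resolved, such that it holds whenever $M_0\mid M$ and $N\ge N_0$.

### 3.3. Reducing finite satisfiability to the graph theorems

**Theorem 3.3.** *Finite satisfiability of $\mathrm{GF}_{\mathrm{mod}}$, and hence of $\mathrm{MOD}$, is decidable over relational vocabularies with equality.*

We use two lemmas, proved in Sections 4 and 5.

**Lemma 3.4.** *For every test $\theta$ one can compute $N$ and a local test that agrees with $\theta$ on the cliques of all $N$-chordal graph structures with cliques of size at most $k$.*

**Lemma 3.5.** *For every narrow test $\theta$ there is $n\ge1$ such that $\theta^{Y_n}(\bar y_n)=\theta^{Y_0}(\bar y_0)$ for all threads of all sufficiently fine towers of height $n$.*

We call such an $n$ a *period*. Multiples of periods are periods.

*Proof of Theorem 3.3.* Let $\varphi$ have the form (2.1), and let $k$ bound its arities and its number of variables. Regard each $\psi_i$ as a narrow test. By Lemma 3.4, compute corresponding local tests $\theta_i$ and a common $N$. Let $\mathcal C$ be the finite set of terms occurring at any depth in the $\theta_i$. Let $M\geq 2$ be a multiple of all the moduli occurring in them.

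*Step 1: a chordal model.* Suppose $Y_0\models\varphi$. Take a sufficiently fine tower over $Y_0$ whose height $n$ is a common period of the $\psi_i$. A tuple satisfying $\gamma_i$ in $Y_n$ forms a thread with its projections. Its image in $Y_0$ satisfies $\gamma_i$, and hence $\psi_i$. So the tuple satisfies $\psi_i$ in $Y_n$, and $Y_n\models\varphi$. By the last clause of Theorem 3.2, adding edges gives an $N$-chordal graph structure $Y\models\varphi$ with cliques of size at most $k$.

*Step 2: a bounded description.* Order $Y$ linearly. Label each clique by the truth values of all atoms, and the residues modulo $M$ of all terms of $\mathcal C$, on all tuples of its positions. The labels that occur form a template $T$. Let $L_\sigma$ be generated by the profiles of the cliques with label $\sigma$. By (3.1), Theorem 3.1 applies. Let $Y'$ be the resulting graph, with relations defined by the labels.

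We claim that on cliques of $Y'$ each term $c(\bar x)=\hom(F,\Theta)$ of $\mathcal C$ has the residue recorded in the label. Proceed by induction on nesting. Consider an assignment of $\bar x$ onto the positions of a label $\sigma\in T_j$, with recorded residue $v$. For $(\tau,S)\in\mathrm{Ext}(\sigma)$, let $w(\tau,S)$ count the assignments of the bound variables to positions of $\tau$ that cover all positions outside $S$ and make $\Theta$ true according to $\tau$. Since $F$ is complete, the congruence

$$\sum_{(\tau,S)}w(\tau,S)\,n(\tau,S)\equiv v\cdot n(\sigma,[j])\pmod M\tag{3.2}$$

holds for the profile $n$ of each clique of $Y$ with label $\sigma$. It is homogeneous, so it holds throughout $L_\sigma$, and therefore for the profiles in $Y'$. By the induction hypothesis its left side is then the value of $c$ in $Y'$. This proves the claim.

A tuple satisfying $\gamma_i$ in $Y'$ is a clique whose label occurs in $Y$. By the claim it satisfies $\theta_i$, and by Lemma 3.4 it satisfies $\psi_i$. Hence $Y'\models\varphi$.

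*The algorithm.* From $\varphi$ we can list the finitely many candidates for $T$ and $(L_\sigma)$. For each candidate satisfying the hypotheses of Theorem 3.1, we compute $Y'$ and check whether it is a model. ∎

## 4. Proof of Lemma 3.4: evaluating tests on thin structures

### 4.1. Notation and terminology

We assign ordinal *ranks*. A term with $b$ bound variables and test factors $\theta_1,\dots,\theta_s$ has rank

$$\omega^{\operatorname{rk}\theta_1}\oplus\dots\oplus\omega^{\operatorname{rk}\theta_s}\oplus b,$$

where $\oplus$ is the natural (commutative) sum. Atoms contribute nothing. A test of arity $j$ whose terms have maximal rank $\alpha$ has rank $(k+1)\cdot\alpha+j+1$. We use the following consequences.

- Tests are compared first by $\alpha$ and then by arity.
- A test has larger rank than its terms, and than every test occurring in a term of rank at most $\alpha$.
- The rank of a term drops if a bound variable is eliminated.
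- The rank of a term drops if a test is replaced by finitely many smaller tests and finitely many new bound variables.

In proofs we may assume that free variables take distinct values. Indeed, we can distinguish cases according to the equalities among them, substitute, and multiply by a polynomial in equality atoms describing the case. This changes no rank and preserves the three kinds of terms.

A *degeneration* of $F$ is obtained by identifying vertices and adding edges. Degenerations that identify free variables are ignored. When we argue by induction on $F$, smaller graphs are those with fewer vertices, or with the same vertices and more edges.

Let $\operatorname{ind}(F,\Theta)$ be the sum of $\Theta$ over the induced embeddings of $F$ that extend the given values of $\bar x$. Each homomorphism is an induced embedding of exactly one degeneration $F'$. So

$$\hom(F,\Theta)=\sum_{F'}\operatorname{ind}(F',\Theta),\qquad \operatorname{ind}(F,\Theta)=\hom(F,\Theta)+\sum_{F'\ne F}n_{F'}\hom(F',\Theta),\tag{4.1}$$

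where the integers $n_{F'}$ come from Möbius inversion.

Let $D$ be a non-empty set of bound variables whose neighbours outside $D$ form a clique $S$. Write $\Theta=\Theta_0\Theta_1$, where $\Theta_1$ collects the factors meeting $D$. These factors lie within $D\cup S$. Put $d(S)=\hom(F[D\cup S],\Theta_1)$, with $S$ free. Then

$$\operatorname{ind}(F,\Theta)=\operatorname{ind}\big(F-D,\ \Theta_0\cdot d(S)\big)-\sum_{F'}\operatorname{ind}(F',\Theta).\tag{4.2}$$

Here $F'$ ranges over the proper degenerations that leave $F-D$ unchanged. The identity holds because its first right-hand term sums over the homomorphisms that are induced embeddings on $F-D$. We discard graphs with cliques larger than $k$, since their value of $\operatorname{ind}$ is zero on thin structures.

Call $F$ *tight* if there is no such set $D$.

### 4.2. Tests on tuples that are not cliques

**Lemma 4.1.** *For tight $F$ one can compute $b(F)$ such that, in every $k|V(F)|$-thin graph, each assignment of $\bar x$ extends to at most $b(F)$ induced embeddings of $F$.*

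*Proof.* Suppose there are sufficiently many embeddings. Apply the sunflower lemma [11] to their images, and then the pigeonhole principle. We obtain $k$ embeddings that agree on a proper subset $K\supseteq\bar x$ of $V(F)$ and have disjoint images outside it. Let $D$ be a component of $F-K$. By tightness, $D$ has two non-adjacent neighbours in $K$. Their images are non-adjacent and are joined by $k$ internally disjoint paths, within at most $k|V(F)|$ vertices. This contradicts thinness. ∎

For a term $c$, let $c^E$ be the clique term obtained by requiring the variables of each factor to form a clique.

**Lemma 4.2.** *One can compute expansions of the following forms, each valid on all $N$-thin graph structures for a computable $N$.*

1. *Every test satisfies $\theta(\bar x)=[\bar x\text{ is a clique}]\,\theta(\bar x)+R(\bar x)$. Here $R$ is a rational combination of clique terms whose tests have rank less than $\operatorname{rk}\theta$.*
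2. *Every term satisfies $c=c^E+R$. Here $R$ is a rational combination of clique terms of rank less than $\operatorname{rk}c$.*

*Proof.* Statement (2) for $c$ follows from (1) for its tests, by substituting and multiplying out. Atoms are true only on cliques. Every product other than $c^E$ replaces some test by smaller tests and new bound variables.

We prove (1) by induction on $\operatorname{rk}\theta$. Let $\alpha$ be the maximal rank of the terms of $\theta$. By induction, (2) applies to them. After clearing denominators and enlarging the modulus $m$, we may assume that they are clique terms of rank at most $\alpha$.

Expand each such term $c$ by (4.1), and apply (4.2) repeatedly. In doing so we allow the terms $d$ as factors. A clique term with such factors flattens to an ordinary clique term. By induction on $F$, we express $c$ as an integer combination of expressions

$$\operatorname{ind}\big(F,\ \Theta\cdot d_1(S_1)\cdots d_s(S_s)\big),\tag{4.3}$$

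where $F$ is tight, the $S_j$ are cliques of $F$, and the $d_j$ are clique terms. Each test factor of $c$ appears exactly once among $\Theta,d_1,\dots,d_s$. The total number of bound variables has not increased. Thus $\operatorname{rk}d_j\le\alpha$, and equality forces $V(F)=\bar x$.

We need only evaluate $\theta$ on non-cliques, so we discard the expressions in which $\bar x$ is a clique of $F$. In the others, either $\operatorname{rk}d_j<\alpha$ or $S_j$ is a proper subset of $\bar x$. In both cases the test $[d_j\equiv v\pmod m]$ has smaller rank than $\theta$. The same holds for the tests in $\Theta$.

Modulo $m$, expression (4.3) equals $\sum_{\bar v\in\mathbb Z_m^s}v_1\cdots v_s\,n_{\bar v}$, where

$$n_{\bar v}=\operatorname{ind}\Big(F,\ \Theta\prod_j[d_j(S_j)\equiv v_j]\Big).$$

By Lemma 4.1, $0\le n_{\bar v}\le b(F)$. On non-cliques, $\theta$ is therefore an explicit function of finitely many bounded integers. By interpolation it is a rational polynomial in them. Each $n_{\bar v}$ is a combination of clique terms by (4.1), and a product of clique terms is a clique term. Multiplying the polynomial by $1-\prod_{i,j}E(x_i,x_j)$ gives $R$. ∎

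### 4.3. Tests on cliques of chordal structures

*Proof of Lemma 3.4.* We use induction on $\operatorname{rk}\theta$. The structures in question are $N$-thin. By Lemma 4.2(2), we may assume that the terms of $\theta$ are clique terms whose tests have smaller rank than $\theta$. These tests are applied to cliques, so by induction we may replace them by local ones.

Let $m$ be the modulus of $\theta$. By (4.1), it suffices to consider $\operatorname{ind}(F,\Theta)$, where $\bar x$ is a clique of $F$ and the tests of $\Theta$ are local. We show by induction on $F$ that this is congruent modulo $m$ to an integer combination of local terms.

If $F$ is not chordal, or has a clique larger than $k$, the value is $0$ once $N\ge|V(F)|$. If $F$ is complete, use (4.1). Otherwise some $z\notin\bar x$ has a clique as its neighbourhood. Apply (4.2) with $D=\{z\}$. The term $d$ is local, and we replace it by $\sum_{v=0}^{m-1} v\,[d\equiv v]$. The induction hypothesis applies to all the resulting expressions. ∎

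## 5. Proof of Lemma 3.5: repeated resolution

We first describe the effect of a single resolution. For rational numbers, congruence modulo $m$ means that the difference lies in $m\mathbb Z$.

**Lemma 5.1.** *Every test $\theta$ has a narrow test $\theta^*$, and every term $c$ has a rational combination $c^*$ of narrow terms, with the following properties.*

1. *We have $\operatorname{rk}\theta^*\le\operatorname{rk}\theta$. Also $\theta^Y(\bar y)=(\theta^*)^A(\pi\bar y)$ on cliques of sufficiently fine resolutions $Y\to A$.*
2. *The terms of $c^*$ have rank at most $\operatorname{rk}c$. For each $m$, we have $c^Y(\bar y)\equiv(c^*)^A(\pi\bar y)\pmod m$ on cliques of sufficiently fine resolutions.*
3. *If $c$ is narrow, then $c^*=c^\circ+R$. Here $c^\circ$ results from replacing each test factor $\theta$ of $c$ by $\theta^*$, and the terms of $R$ have rank less than $\operatorname{rk}c$.*

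*Proof.* We use induction on the rank of tests. Statement (1) for $\theta$ follows from (2) for its terms, by clearing denominators and enlarging the modulus. It remains to prove (2) and (3) for $c$, assuming (1) for all tests occurring in terms of rank at most $\operatorname{rk}c$.

Expand $c$ by Lemma 4.2(2), and consider one clique term $\hom(F,\Theta)$ of the expansion. Since $\bar y$ is a clique, we may make $\bar x$ a clique of $F$. Obtain $\Theta^*$ by starring the tests and deleting the $E$-atoms. For a homomorphism $h:F\to Y$, each factor is evaluated on a clique. On cliques, $\pi$ preserves and reflects the relations and equality. Hence $\Theta^Y(h)=(\Theta^*)^A(\pi h)$.

Group the homomorphisms according to $g=\pi h$. Theorem 3.2 gives

$$\hom(F,\Theta)^Y(\bar y)\equiv\sum_Pa(F,P)\sum_{g:\ g(\bar x)=\pi\bar y}[g:P]\,(\Theta^*)^A(g)\pmod M.$$

We may assume that $\bar y$, and hence $\pi\bar y$, has distinct entries. Partitions that identify free variables then contribute nothing. For any other $P$ with $a(F,P)\ne0$, the inner sum is a term whose Gaifman graph is contained in $F/P$, so it is narrow. Its rank is at most that of $\hom(F,\Theta)$. The rank is strictly smaller if $P$ is not discrete, since a bound variable is then eliminated. Taking $M$ divisible by $m$ times the denominators of the expansion proves (2).

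If $c$ is narrow, the only contribution whose rank need not drop comes from $c^E$ and the discrete partition. There $F$ is the Gaifman graph of $c$. So the coefficient is $1$ and the inner sum is $c^\circ$. This proves (3). ∎

*Proof of Lemma 3.5.* It suffices to prove that each narrow term $c$ has a period modulo each $m$. By this we mean an $n$ such that $c^{Y_n}(\bar y_n)\equiv c^{Y_0}(\bar y_0)\pmod m$ for threads of sufficiently fine towers. We use induction on $\operatorname{rk}c$, for all $m$ at once.

By induction, the tests of $c$ have a common period $n_0$. Let $\theta$ be one of them. Then $\theta$ starred $n_0$ times defines the same function as $\theta$ on every structure. To see this, place a given tuple at the bottom of a thread in a sufficiently fine tower of height $n_0$. Both functions give the value of $\theta$ at the top.

Let $c_j$ be $c$ with its tests starred $j$ times, so that $c_{n_0}$ and $c_0=c$ define the same function. By Lemma 5.1, $c_j^*=c_{j+1}+R_j$, where $R_j$ is a rational combination of narrow terms of rank less than $\operatorname{rk}c$. Fix a thread, and write $c[t]$ for the value of $c$ at level $t$. Applying Lemma 5.1 at $n_0$ consecutive levels gives

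$$c[t+n_0]-c[t]\equiv\sum_{j<n_0}R_j[t+n_0-1-j]\pmod m.\tag{5.1}$$

Let $D$ be a common denominator of the $R_j$. By induction, their terms have a common period $n_1$ modulo $mD$. Choose it to be a multiple of $n_0$. Modulo $m$, the right side of (5.1) is then unchanged when $t$ increases by $n_1$. So the integers $c[(i+1)n_1]-c[in_1]$, for $0\le i<m$, are all congruent modulo $m$. Their sum is divisible by $m$, and $mn_1$ is a period of $c$. ∎

## 6. Covers of prime-power degree

Both graph theorems require us to remove short cycles without changing counts modulo $M$. We use covers whose degrees are powers of a prime $q\equiv1\pmod M$. There are infinitely many such primes, by Dirichlet's theorem.

### 6.1. Groups without short coset cycles

For a group $G$ with generators indexed by $I$, let $G_\alpha$ be the subgroup generated by $\alpha\subseteq I$. Below, *coset* means a left coset of such a subgroup. The next lemma is a form of the retra-product construction of Arzhantseva, Bridson, Januszkiewicz, Leary, Minasyan and Świątkowski [2, Section 3]. We include a proof, which follows their method of unfoldings.

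**Lemma 6.1.** *For every prime $q$, finite set $I$ and $N\geq 3$, one can compute a finite $q$-group $G$, generated by elements $e\in I$ of order $q$, with the following properties.*

1. *For each $\alpha\subseteq I$ there is an endomorphism $r_\alpha$ that fixes the generators in $\alpha$ and kills the others.*
2. *We have $G_\alpha\cap G_\beta=G_{\alpha\cap\beta}$, and pairwise intersecting cosets have a common element.*
3. *The intersection graph of any family of cosets is $N$-chordal.*

*Proof.* A *marked group* is a finite $q$-group with generators indexed by a set $I$, together with a family $\mathcal S$ of subsets of $I$ closed under intersection. Its *local groups* are the $G_\alpha$ with $\alpha\in\mathcal S$, each marked by the members of $\mathcal S$ inside $\alpha$. For marked groups we consider only cosets of local groups. An *enlargement* of $G$ is a marked group with the same $I$ and $\mathcal S$, with a generator-preserving homomorphism onto $G$ that is injective on each local group.

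Call $G$ *3-good* if $r_\alpha$ exists for all $\alpha\in\mathcal S$. Its *unfolding* at $\alpha\in\mathcal S$ is then $K=\ker r_\alpha$. This group has generators $heh^{-1}$, indexed by $(h,e)\in G_\alpha\times(I\setminus\alpha)$, and is marked by the sets

$$hG_{\alpha\cap\beta}\times(\beta\setminus\alpha),\qquad h\in G_\alpha,\ \beta\in\mathcal S.$$

These sets are closed under intersection, because $r_\alpha(G_\beta)=G_{\alpha\cap\beta}$ implies $G_\alpha\cap G_\beta=G_{\alpha\cap\beta}$. Call $G$ *$(n+1)$-good* if it is 3-good and all its unfoldings are $n$-good.

*Step 1: $N$-good groups satisfy (2) and (3).* Three pairwise intersecting cosets can be translated to $G_\alpha$, $G_\beta$ and a coset $C$ of $G_\gamma$. Take $a\in G_\alpha\cap C$ and $b\in G_\beta\cap C$. Then $a^{-1}r_\alpha(b)=r_\alpha(a^{-1}b)\in G_\gamma$, so $r_\alpha(b)$ lies in all three. A non-empty intersection of cosets is a coset, so (2) follows by induction.

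For (3), use induction on $N$. Suppose that $C_0=G_\alpha,C_1,\dots,C_j$ is an induced cycle, with $3\le j<N$. Let $K$ be the unfolding at $\alpha$. The map $\kappa(g)=g\,r_\alpha(g)^{-1}$ has $\kappa^{-1}(1)=C_0$. It sends $gG_\beta$ onto the coset $\kappa(g)K_{\beta'}$, where $\beta'=r_\alpha(g)G_{\alpha\cap\beta}\times(\beta\setminus\alpha)$.

Put $D_i=\kappa(C_i)$. The sets $C_1\cap C_0$ and $C_j\cap C_0$ are non-empty and disjoint. So $D_1$ and $D_j$ are local groups of $K$ with disjoint index sets, and $D_1\cap D_j=\{1\}$. The cosets $D_1,\dots,D_j$ form a cycle. By the induction hypothesis, a shortest cycle among them through the edge $D_1D_j$ is a triangle, say with $D_i$, where $1<i<j$. By (2) we have $1\in D_i$. So $C_i$ meets $C_0$, a contradiction.

*Step 2: if the local groups of $G$ are $n$-good, then $G$ has an enlargement all of whose enlargements are $n$-good.*

For $n=3$, take the subgroup of $G\times\prod_{\alpha\in\mathcal S}G_\alpha$ generated by the elements $(e,(e_\alpha)_\alpha)$. Here $e_\alpha=e$ if $e\in\alpha$, and $e_\alpha=1$ otherwise. This is an enlargement, because each local group $G_\beta$ has the endomorphisms $r_{\alpha\cap\beta}$. The projection onto $G_\alpha$ supplies $r_\alpha$, also in every further enlargement.

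To pass from $n$ to $n+1$, assume that this has been done. Fix $\alpha\in\mathcal S$, with unfolding $K$. Up to conjugation, the local groups of $K$ are the unfoldings of the local groups $G_\beta$ at $\alpha\cap\beta$. So they are $n$-good, and by induction $K$ has an enlargement $\tilde K$ as claimed. Let each $e\in I$ act on $\tilde K\times G_\alpha$ by

$$(x,h)\mapsto\begin{cases}(x,he)&\text{if }e\in\alpha,\\ (x\cdot(h,e),\,h)&\text{otherwise.}\end{cases}$$

These permutations lie in the wreath product $\tilde K\wr G_\alpha$, which is a $q$-group. The map $(x,h)\mapsto xh\in G$ turns the action into right multiplication.

Consider a word over $\beta\in\mathcal S$ that is trivial in $G$. It fixes $h$, and multiplies $x$ by an element of a local group of $\tilde K$ whose image in $K$ is trivial. So it acts trivially. Consequently, the subgroup generated diagonally in the product of $G$ and these permutation groups, for all $\alpha$, is an enlargement of $G$.

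In any further enlargement, $heh^{-1}$ sends $(x,1)$ to $(x\cdot(h,e),1)$. So the unfolding at $\alpha$ maps onto $\tilde K$, preserving generators. This map is injective on local groups, because its composite with $\tilde K\to K$ is. The unfolding is thus an enlargement of $\tilde K$, and is $n$-good.

*Step 3: all subsets.* Suppose that $G$ is $n$-good for $\mathcal S$, that $I_0\subseteq I$, and that $\mathcal S_0\subseteq\mathcal S$ is an intersection-closed family of subsets of $I_0$. Then $G_{I_0}$ is $n$-good for $\mathcal S_0\cup\{I_0\}$. This follows by induction on $n$. The endomorphisms restrict, the unfolding at $I_0$ is trivial, and the unfolding at $\alpha\in\mathcal S_0$ arises in the same way from that of $G$, with $G_\alpha\times(I_0\setminus\alpha)$ in place of $I_0$.

Start with $\mathbb Z_q^I$, which is $N$-good for $\{\emptyset\}$. If a group is $N$-good for the sets of size at most $j$, the observation shows that its local groups for the sets of size at most $j+1$ are $N$-good. Step 2 then applies to this larger family. After $|I|$ rounds we have the required group. ∎

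### 6.2. The covers

A *cell complex* is a finite poset with a least element in which every lower interval is a Boolean lattice. Thus it is like a simplicial complex, except that different cells may have the same vertices.

A *$q$-cover* of $X$ is a map $X'\to X$ of cell complexes with two properties. It sends the faces of each cell isomorphically onto the faces of its image. If $C$ lies over $\sigma$ and $\tau\ge\sigma$, then the number of cells $C'\ge C$ over $\tau$ is a power of $q$.

**Lemma 6.2.** *Given a cell complex $X$, a prime $q$ and $N$, one can compute a simplicial complex $X'$ that is a $q$-cover of $X$ and has the following properties.*

1. *If a simplex over $\sigma$ lies in two maximal simplices, then some cell with the same vertices as $\sigma$ lies in two maximal cells of $X$.*
2. *If $X$ is simplicial, then $X'$ is the complex of all cliques of an $N$-chordal graph.*

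*Proof.* Let $\mathcal B$ be the set of maximal cells. Let $I$ consist of the triples $(\beta,\rho,\beta')$, where $\beta\ne\beta'$ lie in $\mathcal B$ and $\rho$ is a common face. Take $G$ from Lemma 6.1. For a set $Q$ of vertices, let $H_Q$ be generated by the triples whose face $\rho$ contains $Q$. Then $H_Q=\bigcap_{a\in Q}H_a$.

Write $\delta_\beta$ for the unit vectors of $\mathbb Z_q^{\mathcal B}$. By Lemma 6.1(1) for singletons, there is a homomorphism $\partial:G\to\mathbb Z_q^{\mathcal B}$ sending $(\beta,\rho,\beta')$ to $\delta_{\beta'}-\delta_\beta$. Fix $\beta_0\in\mathcal B$, and put $\mu(g)=\delta_{\beta_0}+\partial g$. Call $g$ a *chamber over $\beta$* if $\mu(g)=\delta_\beta$. The simplices of $X'$ are the subsets of the sets

$$\{(a,gH_a):a\text{ a vertex of }\beta\},\qquad g\text{ a chamber over }\beta.$$

Suppose that chambers $g,g'$ over $\beta,\beta'$ share their vertices over $Q$, that is, $g^{-1}g'\in H_Q$. Let $\sigma$ be the face of $\beta$ on $Q$. Each generator of $H_Q$ preserves the sum of $\mu$ over the maximal cells above $\sigma$. Hence $\sigma\le\beta'$. So the projection $X'\to X$ is well defined.

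Let $\sigma\le\tau\le\beta\in\mathcal B$, where $\sigma,\tau$ have vertex sets $Q,Q'$. Every simplex over $\sigma$ or $\tau$ lies in a chamber over $\beta$, as one sees by multiplying with a suitable generator. The chambers over $\beta$ containing a given simplex over $\sigma$ form a coset of $\ker\partial\cap H_Q$. So its number of extensions over $\tau$ is $[\ker\partial\cap H_Q:\ker\partial\cap H_{Q'}]$, a power of $q$.

Property (1) holds because two different chambers can agree over $Q$ only if $H_Q\ne1$.

For (2), join two vertices of $X'$ when their cosets intersect. This graph is $N$-chordal, and simplices are cliques. Conversely, the cosets of a clique have a common element $g$, and its vertices project injectively to a set $Q$. For a vertex $(a,C)$ of $X'$, all values of $\mu$ on $C$ are supported on cells containing $a$. So $\mu(g)$, whose entries sum to $1$, is supported on cells containing $Q$. Since $X$ is simplicial, $Q$ is a common face of these cells. Multiplying by generators $(\beta,Q,\beta')$ therefore produces a chamber in $gH_Q$. So the clique is a simplex. ∎

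## 7. Proof of Theorem 3.1

We build the complex one dimension at a time. The inductive step is a variant of the integral design theorem of Graver and Jurkat [13] and Wilson [22].

A *filling system* on a finite set $J$ consists of finite sets $P(S)$ for $S\subseteq J$, with $|P(\emptyset)|=1$, and restriction maps $P(S)\to P(S')$ for $S'\subseteq S$ that compose. The elements of the sets $P(\{i\})$ are called *points*, and each has a colour. We require the following.

- The points of any element have distinct colours.
- For $|S|\ge2$, each compatible family indexed by the proper subsets of $S$, with distinct colours, has a *filler*: an element of $P(S)$ that restricts to it.
- Each $P(\{i\})$ has at least $|J|^2$ colours.

Let $L$ be an abelian group. The *marginal* on $S'$ of a function $P(S)\to L$ is obtained by summing over the fibres of restriction.

**Lemma 7.1.** *Let $m_S:P(S)\to L$, for $S\subsetneq J$, be functions such that $m_{S'}$ is the marginal of $m_S$ whenever $S'\subseteq S$. Then they are the marginals of a function $P(J)\to L$.*

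*Proof.* We use induction on $|J|$. The case $|J|\le1$ is clear. Choose points $b_i\in P(\{i\})$ of distinct colours, and call these colours *reserved*. We are free to subtract from $(m_S)$ the marginals of any function on $P(J)$.

We first remove the points of reserved colour from the supports, one at a time. Let $v\in P(\{i\})$ be the next such point. Consider the elements that have $v$ at position $i$ and avoid all points already treated. They form a filling system on $J\setminus\{i\}$. Indeed, to fill a family for $S$, fill first $S$ and then $S\cup\{i\}$ in the original system. Also, at least $|J|^2-|J|$ colours remain in each position.

Apply the induction hypothesis in this system to the functions $m_{S\cup\{i\}}$, and subtract the marginals of the result. This removes $v$ from all supports and reintroduces no treated point.

Now fix one filler for every family. Let $x\in P(S)$ have no reserved colour. Define $\hat x\in P(J)$ by keeping $x$ on $S$, placing $b_i$ at each $i\notin S$, and using the fixed fillers on the remaining sets in order of size. The restriction of $\hat x$ to $U$ depends only on $U$, on $S\cap U$, and on the restriction of $x$ to $S\cap U$. Put

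$$m=\sum_{S\subsetneq J}(-1)^{|J|-|S|+1}\sum_x m_S(x)\,\delta_{\hat x}.$$

Fix $U\subsetneq J$. The marginal on $U$ of the inner sum is a function $e_{S\cap U}$ depending only on $S\cap U$, and $e_U=m_U$. The alternating sum of the $e_{S\cap U}$ over *all* $S\subseteq J$ is zero, as we see by toggling one element outside $U$. Hence the marginal of $m$ on $U$ is $m_U$. ∎

*Proof of Theorem 3.1.* Note first that any $n\in L_\tau$ is a sum of $t$ normalized vectors of $L_\tau$, whenever $t\ge1$ is congruent to its trivial entry. Indeed, if $u$ is normalized, then so is $n-(t-1)u$.

We construct a labelled cell complex. Each cell $C$ with label $\sigma$ receives a normalized vector $\nu_C\in L_\sigma$, in such a way that

$$\nu_C|_{\tau,S}=\sum_{C'}\nu_{C'},\tag{7.1}$$

with $C'$ as in (3.1). Reading the trivial entries in (7.1) shows that $\nu_C$ is then the profile of $C$.

Give the empty cell any normalized vector. For each $\tau\in T_1$, split its restriction to $\tau$ into at least $k^2$ normalized vectors, and create a vertex for each.

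Now let $\tau\in T_j$ with $j\ge2$. Assume that the smaller cells have been built, that they satisfy (7.1), and that every compatible boundary with distinct vertices for a smaller label has been filled. For $S\subsetneq[j]$, let $P(S)$ be the set of cells with label $\tau|S$. Let $P([j])$ be the set of compatible families of such cells with distinct vertices. This is a filling system, in which each vertex is its own colour.

By (7.1), the functions $m_S(C)=\nu_C|_{\tau,S}\in L_\tau$ satisfy the hypothesis of Lemma 7.1. Let $m$ be the resulting function. For every $b\in P([j])$, split $m(b)$ into one or more normalized vectors. For each of them create a cell with boundary $b$ and label $\tau$. This establishes (7.1) for $\tau$.

Finally, apply Lemma 6.2 twice with $q\equiv1\pmod M$, and pull back the labels and orders. The first application gives a simplicial complex, and the second the cliques of an $N$-chordal graph. Profiles are unchanged modulo $M$. ∎

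## 8. Proof of Theorem 3.2

For $g:V(F)\to A$, let $\rho_F(g)$ be $1$ if $g$ is a proper colouring preserved by no non-trivial automorphism of $F$, and $0$ otherwise. We first prescribe the numbers of induced prime subgraphs, and then compute the numbers of homomorphisms.

### 8.1. Prescribing the prime subgraphs

**Lemma 8.1.** *Let integers $u(F)$ be given for the prime graphs $F\in\mathcal K$, with $u(F)=1$ for complete $F$. For all $A,M,N$ there is an $N$-thin graph $Y$, properly coloured by $A$, with the following properties.*

1. *Let $F\in\mathcal K$ be prime, and let $F,g,h_0$ be as in Theorem 3.2(3). Then the number of induced embeddings over $g$ that extend $h_0$ is $u(F)\rho_F(g)$ modulo $M$.*
2. *$Y$ is a spanning subgraph of an $N$-chordal graph with cliques of size at most $k$.*

*Proof.* A *block* is an isomorphism type of a properly $A$-coloured, non-complete prime graph in $\mathcal K$ with at most $N$ vertices. Let $\operatorname{emb}$ count colour-preserving induced embeddings. Choose integers $w(B)$ such that every block $(F,g)$ satisfies

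$$\sum_Bw(B)\operatorname{emb}((F,g),B)=u(F)\rho_F(g).\tag{8.1}$$

These equations can be solved in order of decreasing size. The coefficient of $w(F,g)$ is $|\mathrm{Aut}(F,g)|$. If it exceeds $1$, then the right side is $0$ and all other coefficients are divisible by it. Now replace each $w(B)$ by a positive integer congruent to it modulo $M$. Take a prime $q>N$ with $q\equiv1\pmod M$.

*The initial complex.* The complex $X_0$ has vertex set $A\times\mathbb Z_q$, coloured by the first coordinate. Its *base cells* are the sets of at most $k$ vertices with distinct colours.

For each block $B$, with colouring $g$, fix an injection $t:V(B)\to\mathbb Z_q$. For every $x\in\mathbb Z_q^A$, add $w(B)$ *copies* of $B$, placing $v$ at $(g(v),x_{g(v)}+t(v))$. A copy has a cell for every subset of $V(B)$. Cliques of $B$ are represented by base cells, and the other subsets by new *private* cells. Two counting properties hold.

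- A base cell has $1\bmod M$ extensions to base cells with any given larger set of at most $k$ colours.
- Given a clique of $B$ and a base cell with the same colours, there are $w(B)\bmod M$ copies of $B$ that place the clique on that cell.

In a $q$-cover we define base cells, private cells and copies by projection. Both properties persist.

*Separating the copies.* Let $X_1$ be a simplicial $q$-cover of $X_0$. Copies may now share private cells. Form $X_2$ by giving each copy its own private cells again. In $X_2$, each private cell lies in only one maximal cell, and no private cell has the same vertices as a base cell.

Apply Lemma 6.2 twice more, obtaining $X_4$. By Lemma 6.2(1), distinct maximal simplices of $X_4$ meet in a base simplex. By Lemma 6.2(2), $X_4$ consists of the cliques of an $N$-chordal graph $\hat Y$. Let $Y$ be the spanning subgraph formed by the base edges. On each maximal simplex, $Y$ induces a block or a complete graph with at most $k$ vertices.

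*Prime subgraphs.* Let $Y\subseteq Z\subseteq\hat Y$, and suppose that $Z[U]$ is prime, with $|U|\le N$. We claim that $U$ is a simplex. Otherwise $\hat Y[U]$ is chordal and not complete, so it has a separator that is the intersection of two of its maximal cliques. These cliques lie in distinct maximal simplices. The separator is therefore a base simplex, and so a clique of $Z$. This contradicts primality.

Take $Z=Y$. By the claim, every induced subgraph with at most $N$ vertices is an iterated clique sum of graphs in $\mathcal K$. So $Y$ is $N$-thin. Its cliques are the base simplices, so the first counting property gives (1) for complete $F$. The image of a non-complete prime $F$ lies in exactly one copy. The second counting property and (8.1) then give (1) for $F$. If $g$ is not proper, both sides are zero.

For (2), choose for each block a chordal supergraph on the same vertices with cliques of size at most $k$. Let $Z$ result from adding its edges in every copy. Since copies meet in base simplices, $Z$ induces exactly this supergraph on each copy. Cycles and complete graphs are prime, so the claim shows that $Z$ is as required. ∎

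### 8.2. Counting homomorphisms

*Proof of Theorem 3.2.* We define the formal combinations $\lambda_F$ and the integers $u(F)$ by induction on $F$. The product of $[g:P]$ and $[g:P']$ is read as the symbol for the join of $P$ and $P'$. For a degeneration $F'$ of $F$, we read $\lambda_{F'}$ as a combination of partitions of $V(F)$. The definitions do not depend on $A,M,N$.

At each step we verify properties (1) and (2), and property (3) for the graph $Y$ of Lemma 8.1. The count for $F$ will be expressed through counts for smaller graphs. If $g$ descends to a degeneration, then so does $h_0$, because $\pi$ is injective on cliques.

*Case 1: $F$ is a clique sum of $F_1$ and $F_2$.* Put $\lambda_F=\lambda_{F_1}\lambda_{F_2}$. The domain of $h_0$ lies in one summand. Extending first to this summand and then to the other gives (3). Property (2) is inherited.

For (1), let $P$ be the join of partitions $P_i$ of $V(F_i)$. Then $F/P$ is obtained from $F_1/P_1$ and $F_2/P_2$ by contracting edges within the image of the common clique, and gluing along that image. These operations preserve treewidth less than $k$.

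*Case 2: $F$ is prime and has treewidth at least $k$.* There is no injective homomorphism $F\to Y$. By Möbius inversion over partitions, the homomorphism count for $F$ is an integer combination of the counts for its proper quotients. Define $\lambda_F$ by this combination.

*Case 3: $F$ is prime, has treewidth less than $k$, and is not in $\mathcal K$.* Take non-adjacent $x,y$ joined by $k$ disjoint paths. By thinness, $F$ and $F+xy$ have the same injective homomorphisms to $Y$. Their homomorphism counts therefore differ by an integer combination of counts for proper quotients of these two graphs. Define $\lambda_F$ as $\lambda_{F+xy}$ plus this combination. Property (2) follows from Lemma 2.1(1).

*Case 4: $F$ is prime and lies in $\mathcal K$.* With the coefficients of (4.1), put

$$\lambda_F=u(F)\rho_F-\sum_{F'\ne F}n_{F'}\lambda_{F'},\qquad \rho_F(g)=\prod_{xy\in F}\big(1-[g(x)=g(y)]\big)\prod_{1\ne s\in\mathrm{Aut}(F)}\big(1-[gs=g]\big).$$

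Property (3) follows from Lemma 8.1. Each partition in the expansion of $\rho_F$ arises by taking the orbits of a group of automorphisms and then contracting edges. So Lemma 2.1(2) gives (1).

The discrete partition has coefficient $1$ in $\rho_F$. We can therefore choose the integer $u(F)$ so that (2) holds. If $F$ is complete, every proper degeneration identifies vertices, so $u(F)=1$, as Lemma 8.1 requires. ∎

This completes the proof of Theorem 3.3.

## 9. Complexity and limits of decidability

### 9.1. Guarded modulo quantifiers

Consider the fragment in which every modulo quantifier has the form $\exists^{r\bmod m}\bar y\,(\gamma\wedge\psi)$, with $\gamma$ a guard. This quantifier counts tuples. It is expressible in $\mathrm{GF}_{\mathrm{mod}}$, by summing residues one variable at a time.

**Theorem 9.1.** *Finite satisfiability of the guarded fragment with guarded modulo quantifiers is 2-EXPTIME-complete, with numbers written in binary.*

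*Proof.* Hardness is inherited from the guarded fragment, which has the finite model property [12]. The conversion to (2.1) is polynomial and stays within the fragment. Let $k$ bound the arities and the number of variables. Let $M$ be twice the product of the moduli.

A label now records the truth values of atoms, and the residues modulo $M$ of all counts, under all assignments to its positions. We keep only the labels that satisfy the conjuncts of (2.1) according to this information. There are doubly exponentially many. Each count gives congruences of the form (3.2), because its guard confines all variables to one simplex.

Try each label of size $0$ in turn, with all labels above it. For the current set of labels, let $L_\sigma$ consist of the vectors all of whose restrictions, including the trivial one, satisfy the congruences of their label. Delete $\sigma$ if $L_\sigma$ contains no normalized vector, and delete every label having $\sigma$ as a face. Repeat until nothing changes. Linear systems over $\mathbb Z_M$ are solvable in polynomial time, so this takes doubly exponential time.

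If a label of size $1$ survives, Theorem 3.1 applies. It gives a model, as in Step 2 of the proof of Theorem 3.3. Conversely, order a model and label all its subsets of size at most $k$. By (3.1), their profiles belong to the groups $L_\sigma$ at every stage. So their labels are never deleted. ∎

### 9.2. Undecidable extensions

**Theorem 9.2.** *Let $S$ be ultimately periodic. The guarded fragment with the unguarded quantifier $\exists^S$ has decidable finite satisfiability if and only if $S$ is periodic.*

*Proof.* For periodic $S$, use Theorem 3.3. Otherwise let $p$ be an eventual period of $S$. Let $t$ be the largest number such that exactly one of $t$ and $t+p$ lies in $S$. Then the equivalence $n+t\in S\Leftrightarrow n+t+p\in S$ holds exactly when $n>0$.

Take a first-order sentence $\psi$ whose quantifiers are all written with $\exists$. Let $D$ be a new unary predicate, and let $z_1,\dots,z_{t+p}$ be new variables. Obtain $\psi'$ by recursively replacing $\exists y\,\chi$ with

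$$\exists^Sy\Big((D(y)\wedge\chi)\vee\bigvee_{i\le t}y=z_i\Big)\ \leftrightarrow\ \exists^Sy\Big((D(y)\wedge\chi)\vee\bigvee_{i\le t+p}y=z_i\Big).$$

If the $z_i$ are distinct and lie outside $D$, then $\psi'$ says that $\psi$ holds on $D$. So, with a new predicate $W$, the sentence $\psi$ has a finite model exactly when the following sentence does:

$$\exists x\,D(x)\ \wedge\ \exists\bar z\,\Big(W(\bar z)\wedge\bigwedge_{i\ne j}z_i\ne z_j\wedge\bigwedge_i\neg D(z_i)\wedge\psi'\Big).$$

Undecidability follows from [21]. ∎

**Proposition 9.3.** *Finite satisfiability is undecidable for conjunctions of sentences $\forall x\forall y\,\psi$ and $\exists x\exists y\,\psi$, where $\psi\in\mathrm{MOD}$ uses three variables and only the modulus $2$.*

*Proof.* It is undecidable whether finitely many equations $ab=c$ between generators imply an equation $u=v$ between generators in all finite semigroups [14]. Every finite semigroup embeds into a semigroup of matrices over $\mathbb Z_2$, and these matrix semigroups are finite. Represent the matrix of $a$ by a binary relation $R_a$. Express $ab=c$ by

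$$\forall x\forall y\,\big(R_c(x,y)\leftrightarrow\exists^{1\bmod2}z\,(R_a(x,z)\wedge R_b(z,y))\big),$$

and express $u\ne v$ by $\exists x\exists y\,\neg(R_u(x,y)\leftrightarrow R_v(x,y))$. ∎

## 10. The spectrum problem

The *spectrum* of a sentence is the set of sizes of its finite models.

**Theorem 10.1.** *From a $\mathrm{GF}_{\mathrm{mod}}$ sentence $\varphi$ one can compute a Presburger formula that defines its spectrum.*

*Proof.* Let $m$ be the product of the moduli in $\varphi$, and let $a$ be an element of a structure $A$. Add $m$ copies of $a$. For each copy, duplicate every fact containing $a$, replacing all occurrences of $a$ by that copy.

By induction, every subformula of $\varphi$ keeps its value on tuples from $A$. For a modulo quantifier, the copies are permuted by automorphisms fixing $A$, so they contribute $0$ or $m$ witnesses. For a guarded quantifier, a guard tuple containing a copy contains neither $a$ nor another copy. Exchanging that copy with $a$ gives a witness in $A$.

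The spectrum is therefore closed under adding $m$. For each $r<m$, use Theorem 3.3 to decide whether $\varphi\wedge\exists^{r\bmod m}x\,(x=x)$ has a finite model. If it does, find the least size $n_r$ of one by search. The spectrum is the union of the sets $n_r+m\mathbb N$. ∎

## 11. Related work

Our starting point is [6]. Equation (3.1) plays the role of the edge counting equalities there, and covers take the place of edge swapping. Later work studies Presburger quantifiers in two-variable logics, including guarded ones [5, 7, 8]. Kojelis [16] treats periodic counting in the fluted fragment, which allows many variables but prescribes the order of their occurrences. The logic $\mathrm{MOD}$ has neither restriction.

Kolaitis and Kopparty [17] analyse counting modulo a single prime through subgraph counts, in their study of random graphs. Lemma 4.2 is in the same spirit. It can handle mixed moduli because the relevant counts are bounded on thin structures. The idea of adding an edge between highly connected vertices, which underlies the class $\mathcal K$, comes from treewidth algorithms [9].

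Finite covers are a standard tool for guarded logics [3, 18]. Otto [18] constructed covers without false cliques or short chordless cycles. Gluing copies of hyperedges along a group or groupoid is also his method [18, 19]. We need in addition that all degrees are $1$ modulo $M$. For this we use the groups of [2], which build on the work of Januszkiewicz and Świątkowski [15].

## 12. Conclusion

We have shown that modulo counting quantifiers can be added to the relational guarded fragment, without guards and without a bound on the number of variables, while keeping finite satisfiability decidable and spectra effectively semilinear. Among ultimately periodic quantifiers, only the periodic ones can be added in this way.

The complexity of $\mathrm{GF}_{\mathrm{mod}}$, and of $\mathrm{MOD}$, remains open. We have also not treated infinite models. There a modulo quantifier additionally asserts that a set is finite, which our constructions do not address.

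## Appendix A. Normal form

Express universal quantifiers through existential ones. Take an innermost subformula $\chi(\bar x)=\exists\bar y\,(\gamma\wedge\psi)$, so that $\psi$ contains only modulo quantifiers. Replace it by a new atom $Q(\bar x)$. With another new predicate $W$, record the conjuncts

$$\forall\bar x\bar y\,\big(\gamma\to(\psi\to Q(\bar x))\big),\qquad \forall\bar x\bar y\,\big(W(\bar x,\bar y)\to\gamma\wedge\psi\big),\qquad \forall\bar x\,\big(Q(\bar x)\to\exists^{1\bmod2}\bar y\;W(\bar x,\bar y)\big).$$

Here $\exists^{1\bmod2}\bar y$ is equivalent to the corresponding sequence of parity quantifiers. The conjuncts force $Q$ to agree with $\chi$. Conversely, every structure can be expanded to satisfy them, by letting $W$ select one witness for each tuple satisfying $\chi$.

Repeat until the original sentence has become a $\mathrm{MOD}$ sentence $\psi_0$, and write this as $\forall x\,(x=x\to\psi_0)$. Together with the recorded conjuncts it has the form (2.1), and the domains of models are unchanged.
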